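# Minimum Encoder Memory for Distributed Source Coding When Only the Marginals Are Known

Claude

*Autonomous unpublished manuscript*

**Abstract.** A node conveys its observations over a constant-rate channel to a node that has correlated side information. The joint distribution is redrawn independently in every block from a finite set, and only its marginals are revealed. Earlier strategies for this model hold on the order of $\eta^{-2}$ blocks at the encoder, where $1-\eta$ is the channel utilization. We ask how much the encoder has to remember to meet an outage probability $\epsilon$. We assume long blocks, common randomness, and marginals that do not determine the conditional entropy. We find the minimum memory over all encoders within a factor $1+o(1)$ as $\eta,\epsilon\to0$ at arbitrary relative speeds. It is of order $\ln(1/\epsilon)/(\eta+\epsilon)$. The constant is explicit when $\epsilon=o(\eta)$, and otherwise involves one multi-letter parameter. For $\epsilon=\eta^a$ there is a phase transition at an explicit value of $a$, beyond which the marginals are of no use to first order. Beyond that value, and also at fixed utilization as $\epsilon\to0$, we find the second-order term as well.

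**Index Terms:** Distributed source coding, encoder memory, trellis codes, heavy-traffic analysis, converse bounds.

## I. Introduction

Distributed source coding is attractive because it moves work from the encoder to the decoder. Slepian–Wolf (SW) coding [2] compresses a block to its conditional entropy without access to the side information. However, the encoder must know that entropy. If it varies unpredictably, the encoder has to average over many blocks, and so it has to remember something about them.

Chen, Li and Koksal [1] introduced a model of this situation, in which the nodes learn the marginals of each block but not the joint distribution. They studied the delay of two strategies, Wait-to-Encode and Wait-to-Decode. In both, the source blocks of a batch stay at the encoder until the batch ends. When the marginals are uninformative, the batch length used in their analysis is of order $\ln(1/\epsilon)/\eta^2$.

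We ask how much of this storage is necessary, and how much of it the marginals can save. Split the variance $\sigma^2$ of a block's conditional entropy into a *visible* part $\sigma_v^2$, explained by the marginals, and a *hidden* remainder $\sigma_h^2$. Let $\delta$ be the excess of the channel rate over the mean conditional entropy. Suppose that $\sigma_h>0$, $\epsilon=\eta^a$ and $\eta\to0$. For long blocks and with common randomness, we show that the minimum memory, normalized by the block length, is

$$
b^*\sim\frac{\ln(1/\eta)}{2\delta}\times
\begin{cases}
\big(\sigma_h+\sigma_v\sqrt{a-1}\big)^2, & 1<a\le\sigma^2/\sigma_h^2,\\[2pt]
a\,\sigma^2, & a>\sigma^2/\sigma_h^2 .
\end{cases}\tag{1}
$$

**Sample scenario:** A small camera streams to a server that has a second view of the scene. The camera notices when the scene gets busy, but not when the two views stop overlapping. It can respond to the first kind of overload by discarding a few blocks. It cannot respond to the second kind, which can ruin a long run of blocks. This asymmetry is why the two variances enter (1) differently.

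**Background, Related Work, and our Contributions:** When the encoder knows the codeword lengths, its memory is a queue. Jelinek [3] found the corresponding overflow exponent. For convolutional channel codes, Viterbi [4] bounded the error exponent per unit of memory from both sides; see also Forney [5]. Hellman [6] applied convolutional codes to compression. Sahai [7] explained the close relation between Viterbi's exponent and queueing exponents. He also observed that, without feedback, a small joint uncertainty can leave many individual symbols uncertain. These results concern exponents at a fixed rate. They do not resolve the prefactors which, in heavy traffic, change the leading term of the memory.

Streaming SW coding has been studied under delay constraints in [8]–[10]. Error probabilities of random linear streaming codes with finite memory are computed in [11], [12], for those particular codes on erasure channels. To our knowledge, the minimum memory in the model of [1] has not been studied.

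Our code is a random trellis code, analyzed as in [4], [5]. Lemma 2(b) is a version of Viterbi's genie argument, and Lemma 3 follows the idea of the area theorems for EXIT functions [13], [14]. Under the assumptions above, our contributions are the following.

**(1)** We give a strategy that keeps a single hash of the past. It uses memory $O(\ln(1/\epsilon)/(\eta+\epsilon))$ and delay $O(\ln(1/\epsilon)/(\eta+\epsilon)^2)$.

**(2)** We prove that its memory is optimal within a factor $1+o(1)$ as $\eta,\epsilon\to0$. The converse covers nonlinear and time-varying encoders with unlimited decoding delay. It needs no degradedness assumption on the side information.

**(3)** For $a>\sigma^2/\sigma_h^2$, and also at fixed utilization as $\epsilon\to0$, we show that $\epsilon\asymp\theta b^*e^{-\theta b^*}$, where $\theta$ is the queueing exponent. With known statistics the relation is $\epsilon\asymp\theta e^{-\theta b^*}$. Thus hidden statistics multiply the outage by a factor of the order of the memory size, and no code avoids this.

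## II. System Model

We use the **source model** of [1]. Block $t$ consists of $n$ i.i.d. pairs $(\mathbf X_t,\mathbf Y_t)$ on finite alphabets, with joint cdf $F_t$. The $F_t$ are i.i.d. on a finite set $\mathcal F=\{F_{ij}\}$, with known probabilities $\phi_{ij}>0$. Cdfs with the same first index form a *group* and have the same two marginals. Both nodes learn the group $G_t$ at the end of block $t$.

Let $H_t$ be the value of $H(X|Y)$ under $F_t$, in bits. Its possible values are $H_{ij}$, and the largest is $H_{\max}$. Put $\phi_i=\sum_j\phi_{ij}$ and

$$
\mu=\mathbb E H_t,\qquad \mu_i=\mathbb E[H_t\mid G_t=i],\qquad
\sigma_v^2=\operatorname{Var}(\mu_{G_t}),\qquad \sigma_h^2=\mathbb E\operatorname{Var}(H_t\mid G_t).
$$

We assume $\sigma^2=\sigma_v^2+\sigma_h^2>0$. The noiseless channel carries $c=\mu/(1-\eta)$ bits per slot, and $\delta=c-\mu=\eta c$.

Next is the **memory model**. An encoder with memory $b$ has a register $R_t$ of $\lfloor nb\rfloor$ bits, with $R_0$ fixed. At the end of block $t$ it computes

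$$
(R_t,M_t)=f_t(R_{t-1},\mathbf X_t,G_1,\dots,G_t,\Omega),
$$

and sends the $\lfloor nc\rfloor$-bit message $M_t$. The maps $f_t$ are arbitrary, and $\Omega$ is common randomness independent of the source. Any transmission queue is part of the register. We do not charge for codebooks, computation, or the group sequence. Our own encoder uses past groups only through one scalar counter.

The **decoder** may form $\hat{\mathbf X}_s$ from $\Omega$ and the entire sequences $M,\mathbf Y,G$. It has *decision delay* $d$ if it uses these sequences only up to block $s+d$.

## III. Problem Statement

Call $b$ *feasible* if, for infinitely many $n$, some strategy with memory $b$ satisfies

$$
\mathbb P\{\hat{\mathbf X}_s\ne\mathbf X_s\}\le\epsilon\quad\text{for every }s .
$$

We seek $b^*(\eta,\epsilon)$, the infimum of the feasible $b$.

**Illustrative scenarios:**

(1) *Known joint cdfs:* Each block can be SW coded and queued. The queue has increments $\xi_t=H_t-c$. For $\mu<c<H_{\max}$, its tail exponent is the positive root $\theta$ of

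$$
\Lambda(\lambda)=\ln\mathbb E e^{\lambda\xi_t}.
$$

(2) *Spending the outage budget:* An encoder can save rate by describing some blocks incompletely. To measure the saving, consider one block and a description $V$ that satisfies two conditions:

- $V-(\mathbf X,G)-(\mathbf Y,F)$ is a Markov chain;
- $\mathbf X$ can be guessed from $(V,\mathbf Y,G)$ with error probability at most $\epsilon'$.

Let $\rho_n(\epsilon')$ be the supremum of $\frac1nH(\mathbf X|V,\mathbf Y,F)$ over such $V$. The best saving per unit of outage is

$$
\kappa=\sup_{0<\epsilon'\le1}\ \limsup_{n\to\infty}\frac{\rho_n(\epsilon')}{\epsilon'},
\qquad\text{and}\qquad \max_i\mu_i\le\kappa\le H_{\max}. \tag{2}
$$

For the lower bound, reveal $\mathbf X$ unless $G=i$. The upper bound is Fano's inequality, because $(\mathbf Y,F)$ confines $\mathbf X$ to a list of size $2^{n(H_{\max}+o(1))}$ with probability tending to one.

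Assume $\sigma_h>0$, and define

$$
A=\ln\frac1\epsilon,\qquad \Delta=\delta+\kappa\epsilon,\qquad
p=\min\Big\{\frac{\sigma_v^2}{\sigma^2},\ \frac{\ln\max\{1,\eta/\epsilon\}}{A}\Big\},
$$

$$
\Gamma(p)=\big(\sigma_v\sqrt p+\sigma_h\sqrt{1-p}\,\big)^2 .
$$

On $[0,\sigma_v^2/\sigma^2]$ the function $\Gamma$ increases from $\sigma_h^2$ to $\sigma^2$. Theorems 2–4 solve the problem in two regimes.

**Regime I:** $\eta\ge0$ and $\epsilon>0$ both tend to zero, at arbitrary relative speeds. Then

$$
b^*=(1+o(1))\,\frac{\Gamma(p)A}{2\Delta}. \tag{3}
$$

If $\epsilon=o(\eta)$, then $\Delta\sim\delta$ and $\kappa$ drops out. In particular, (3) gives (1).

**Regime II:** $\epsilon\to0$, and either $c\in(\mu,H_{\max})$ is fixed, or $\eta\to0$ with $\epsilon\le\eta^a$ for a fixed $a>\sigma^2/\sigma_h^2$. Then

$$
b^*=\frac{A+\ln A+O(1)}{\theta}. \tag{4}
$$

**Conventions.** A *window* $w$ is a finite interval of blocks, and $S_w=\sum_{t\in w}\xi_t$. Constants implied by $O$, $\lesssim$ and $\asymp$ depend only on the source and on parameters held fixed. For each $(\eta,\epsilon)$ we choose $n$ last, and $o_n(1)$ denotes a term that vanishes as $n\to\infty$.

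If $\mu<c\le c_0<H_{\max}$, then $\theta$ is bounded and $\Lambda''\asymp1$ on $[0,\theta]$. With $\nu=\Lambda'(\theta)$, it follows that

$$
\theta\asymp\nu\asymp\delta,\qquad -\Lambda(r\theta)\asymp\theta^2\quad\text{for fixed }r\in(0,1). \tag{5}
$$

As $\eta\to0$, we have $\theta\sim2\delta/\sigma^2$ and $\nu\sim\delta$.

## IV. Proposed Approach

The encoder need not keep the blocks that the decoder has yet to resolve. It only needs a hash long enough to cover the decoder's remaining uncertainty about them.

### A. Mix-and-Send Strategy

The strategy has two design choices. The first is a description $V_t=\psi(\mathbf X_t,G_t,\Omega_t)$, where the $\Omega_t$ are i.i.d. seeds contained in $\Omega$. The second is an admission indicator $I_t\in\{0,1\}$ that both nodes can compute. By default, $V_t=\mathbf X_t$ and $I_t=1$.

---

**Algorithm 1 (Mix-and-Send).**

**Observation:** Node $X$ forms $V_t$. The *input* of block $t$ is $V_t$ if $I_t=1$, and a fixed dummy value otherwise.

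**Encoding:** Node $X$ obtains $(R_t,M_t)$ by applying a uniformly random table to the pair consisting of $R_{t-1}$ and the input. The tables are part of $\Omega$. They are independent across $t$, and independent of the source, the seeds and the admissions.

**Decoding:** After block $s+d$, node $Y$ considers all input sequences $(v_t)$ that produce the messages received. It picks one that maximizes
$$\prod_{t\le s+d,\ I_t=1}P(v_t|\mathbf Y_t,G_t,\Omega_t),$$
and guesses $\mathbf X_s$ from its $s$th entry $\hat V_s$ and the side information.

---

Define the *load* of a block as $\ell_t=-\frac1n\log_2P(V_t|\mathbf Y_t,G_t,\Omega_t)$, and let $\ell_t^0$ be the load of the default description. There is a constant $h$, independent of $n$, such that

$$
0\le\ell_t\le\ell_t^0\le h,\qquad \mathbb E|\ell_t^0-H_t|=o_n(1). \tag{6}
$$

Indeed, $V_t$ is a function of $\mathbf X_t$ given $(G_t,\Omega_t)$, so $\ell_t\le\ell^0_t$. Next, $P(\mathbf x|\mathbf y,G=i)\ge(\phi_{ij}/\phi_i)P_{ij}(\mathbf x|\mathbf y)$. Hence $\ell^0_t$ is bounded and $(\ell_t^0-H_t)^+\to0$ in probability. Since $\mathbb E\ell^0_t\ge\mu$, (6) follows.

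**Theorem 1.** *Let $c'<c$ and $L_w=\sum_{t\in w}(I_t\ell_t-c')$. Uniformly in $s$,*

$$
\mathbb P\{I_s=1,\ \hat V_s\ne V_s\}\le
\mathbb P\Big\{\sup_{w\ni s}L_w>b\Big\}+\mathbb P\Big\{\max_{u\le s}L_{[u,s+d]}>0\Big\}+o_n(1). \tag{7}
$$

*Proof:* See the Appendix. ∎

Suppose $\Delta'=c'-\mathbb E\ell_t>0$. By Hoeffding's lemma and the supermartingale maximal inequality, the second term of (7) is at most $\exp(-2d\Delta'^2/h^2)$. We always take

$$
d=\lceil h^2A/\Delta'^2\rceil, \tag{8}
$$

which makes that term at most $\epsilon^2$.

### B. Admission Control

The marginals are used through a leaky bucket. Let $m_t\in[0,h]$ be a function of $G_t$, with mean $\bar m<c_1$. For a bucket size $B>h+c_1$, set

$$
I_t=\mathbf 1\{W_{t-1}\le B-h\},\qquad W_t=(W_{t-1}+I_tm_t-c_1)^+ .
$$

The counter stays in $[0,B]$. A sufficiently long run of the smallest value of $m_t$ takes it to zero from any state, so it has a stationary law. We draw $W_0$ from that law using $\Omega$.

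**Lemma 1.** *Every window satisfies $\sum_{t\in w}(I_tm_t-c_1)\le B$. If $\lambda>0$ and $\mathbb Ee^{\lambda(m_t-c_1)}\le1$, then*

$$
\mathbb P\{I_t=0\}\le\frac{c_1-\bar m}{c_1\big(e^{\lambda(B-h-c_1)}-1\big)} .
$$

*Proof:* Write $W_t=W_{t-1}+I_tm_t-c_1+U_t$ with $U_t\ge0$. Summing over $w$ gives the first claim.

Let $\pi=\mathbb P\{I_t=0\}$. Stationarity gives $\mathbb EU_t=c_1-\bar m+\pi\bar m$. Also,
$$e^{\lambda W_t}\le e^{\lambda(W_{t-1}+I_tm_t-c_1)}+\lambda U_t .$$
Taking expectations yields $(1-e^{-\lambda c_1})e^{\lambda(B-h)}\pi\le\lambda\,\mathbb EU_t$. Now use $1-e^{-\lambda c_1}\ge\lambda c_1e^{-\lambda c_1}$ and $\bar m\le c_1$. ∎

## V. Performance Bounds

In Regime I it suffices to treat sequences along which $p$ converges. In the proofs, $p$ denotes the limit. Then

$$
\ln(\Delta/\epsilon)\ge(p+o(1))A,\quad\text{with equality if }p<\sigma_v^2/\sigma^2. \tag{9}
$$

### A. Memory Upper Bounds

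**Theorem 2.** *Let $\sigma_h>0$. Algorithm 1, with decision delay $O(A/\Delta^2)$, meets the outage constraint with memory*

*(a) $(1+o(1))\Gamma(p)A/(2\Delta)$ in Regime I;*

*(b) $(A+\ln A+1)/\theta$ in Regime II, once $\epsilon$ is small enough.*

*In (b), the encoder ignores the marginals.*

*Proof:* We use the following fact.

(K) If the $\zeta_t$ are i.i.d. and $\mathbb Ee^{\zeta_t}\le1$, then $\sup_{w\ni s}\sum_{t\in w}\zeta_t$ is stochastically dominated by the sum of two independent unit exponentials.

This is Kingman's martingale bound [15], applied backward from $s$ and forward from $s+1$.

*Part (b).* Use the default choices and take $0<\theta'<\theta$. By (6), $\mathbb Ee^{\theta'(\ell_t-c')}\le1$ when $c'$ is close to $c$ and $n$ is large. By (K), the first term of (7) is at most $(1+\theta'b)e^{-\theta'b}$. As $\theta'\uparrow\theta$, this tends to $\epsilon(A+\ln A+2)/(eA)$, which is less than $\epsilon/2$ for small $\epsilon$. Together with (8), this proves (b).

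*Part (a).* Fix a small $\gamma>0$.

*Step 1: Descriptions.* By (2), there is an $\epsilon'$ such that, for infinitely many $n$, some description $V$ has guessing error at most $\epsilon'$ and
$$H(\mathbf X|V,\mathbf Y,F)\ge n(1-\gamma)\kappa\epsilon' .$$

The strong functional representation lemma [16, Theorem 1] states that if $I(U;V)<\infty$, then $V$ can be written as a function of $(U,\Omega')$, with $\Omega'$ independent of $U$ and
$$I(U;\Omega'|V)\le\log_2(I(U;V)+1)+4 .$$
Apply it to $U=(\mathbf X,G)$, taking $\Omega'$ independent of the whole block. Then $I(\mathbf X;\Omega'|V,\mathbf Y,F)\le I(U;\Omega'|V)=O(\log n)$, and therefore

$$
\begin{aligned}
H(V|\mathbf Y,G,\Omega')&\le n\mu-H(\mathbf X|V,\mathbf Y,F,\Omega')+\log_2|\mathcal F|\\
&\le n\big(\mu-(1-\gamma)\kappa\epsilon'+o_n(1)\big).
\end{aligned}
$$

Let the seed $\Omega_t$ select this description with probability $(1-\gamma)\epsilon/\epsilon'$, and the default one otherwise. Guessing from the true $V_t$ then fails with probability at most $(1-\gamma)\epsilon$. The mean load satisfies $\bar\ell\le\mu-(1-\gamma)^2\kappa\epsilon+o_n(1)$. Thus, for large $n$, we may take

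$$
\Delta'=(1-2\gamma)\Delta,\qquad c'=\bar\ell+\Delta'<c .
$$

Put $m_t=\mathbb E[\ell_t|G_t]$, $y_t=m_t-\bar\ell$ and $z_t=\ell_t-m_t$. The variables $y_t$ and $z_t$ are bounded, centered and uncorrelated. By (6), their variances tend to $\sigma_v^2$ and $\sigma_h^2$.

*Step 2: Parameters.* If $p<\sigma_v^2/\sigma^2$, fix $p'$ strictly between these two numbers. Otherwise let $p'=p$. Set

$$
\lambda=\frac{2(1-\gamma)\Delta'}{\Gamma(p')},\qquad b=\frac{(1+\gamma)A}{\lambda}.
$$

If $p=\sigma_v^2/\sigma^2$, admit every block and put $\lambda_v=\lambda_h=\lambda$. Otherwise put

$$
\alpha=\sigma_v\sqrt{\frac{p'}{\Gamma(p')}},\qquad
\lambda_v=\frac{2\alpha(1-\gamma)\Delta'}{\sigma_v^2},\qquad
\lambda_h=\frac{2(1-\alpha)(1-\gamma)\Delta'}{\sigma_h^2},
$$

and use the bucket with $B=\alpha b$ and $c_1=\bar\ell+\alpha\Delta'$. Substitution gives

$$
\alpha\lambda_v=p'\lambda,\qquad(1-\alpha)\lambda_h=(1-p')\lambda,\qquad\lambda_v\le\lambda_h .
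$$

By Taylor expansion, $\ln\mathbb Ee^{\lambda_vy_t}=(1-\gamma+o(1))\lambda_v\alpha\Delta'$. So Lemma 1 applies with $\lambda_v$, and (9) gives

$$
\mathbb P\{I_t=0\}\lesssim\Delta e^{-p'A}=o(\epsilon).
$$

With or without the bucket, the same expansion gives

$$
\ln\mathbb Ee^{\lambda_vy_t+\lambda_hz_t}=(1-\gamma+o(1))\lambda\Delta'\le\lambda\Delta'. \tag{10}
$$

*Step 3: Overload.* For a window $w$, put
$$T=b+\Delta'|w|,\qquad J=\sum_{t\in w}(I_tm_t-\bar\ell),\qquad K=\sum_{t\in w}I_tz_t .$$
Then $J\le\sum_wy_t$, and $L_w>b$ means $J+K>T$. With the bucket, Lemma 1 gives $J\le\alpha T$, so $L_w>b$ also forces $K>(1-\alpha)T$. Hence $L_w>b$ implies

$$
\lambda_v\sum_{t\in w}y_t+\lambda_hK\ \ge\ \lambda_v(J+K)+(\lambda_h-\lambda_v)K\ >\ \lambda T .
$$

Without the bucket this conclusion is immediate. The first term of (7) is therefore at most $\mathbb P\{N>(1+\gamma)A\}$, where

$$
N=\sup_{w\ni s}\sum_{t\in w}(\lambda_vy_t+\lambda_hI_tz_t-\lambda\Delta').
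$$

Let $N^0$ be the same supremum with every $I_t$ replaced by $1$. Let $\mathcal H$ be the $\sigma$-field generated by $W_0$ and all the $G_t$ and $I_tz_t$. Since $\mathbb E[z_t|\mathcal H]=I_tz_t$, we have $N\le\mathbb E[N^0|\mathcal H]$. By Jensen's inequality, (10) and (K),

$$
\mathbb Ee^{N/(1+\gamma/2)}\le\mathbb Ee^{N^0/(1+\gamma/2)}\lesssim1 .
$$

Markov's inequality now gives $\mathbb P\{N>(1+\gamma)A\}=o(\epsilon)$.

The total outage is at most $(1-\gamma)\epsilon+o(\epsilon)$. Letting $\gamma\downarrow0$ and $p'\to p$ proves (a). ∎

### B. Memory Lower Bounds

A counting argument shows that information is lost whenever $S_w>b$. That argument also applies to an encoder that knows the statistics, so it cannot give (3) or (4). We must show that a hidden overload spreads the loss over many blocks.

Fix a strategy. For a realization $f$ of the whole sequence $F=(F_t)$, define

$$
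Q_w(f)=\tfrac1nH(\mathbf X_w\mid M,\mathbf Y,\Omega,F=f),\qquad q_s(f)=Q_{\{s\}}(f).
$$

We regard these as random variables through $F$.

**Lemma 2.**

*(a) $0\le q_s\le H_{\max}$ and $Q_w\le\sum_{s\in w}q_s$.*

*(b) $Q_w\ge S_w-b$.*

*(c) If $f$ and $f'$ have the same groups and differ only at $s\in w$, then $Q_w(f)-Q_w(f')=q_s(f)-q_s(f')$.*

*(d) If the outage constraint holds, then $\mathbb Eq_s\le\rho_n(\epsilon)\le\kappa\epsilon+o_n(1)$.*

*Proof:* Part (a) follows from conditioning and subadditivity.

For (b), condition also on all source blocks outside $w$. The whole message sequence is then determined by the $|w|$ messages in $w$ and the register at the end of $w$. These contain at most $n(c|w|+b)$ bits. Without them, the conditional entropy of $\mathbf X_w$ is $n\sum_wH_t$.

For (c), the chain rule gives
$$Q_w(f)=q_s(f)+\tfrac1nH(\mathbf X_{w\setminus s}\mid\mathbf X_s,M,\mathbf Y,\Omega,F=f).$$
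Given $\mathbf X_s$, the vector $\mathbf Y_s$ is independent of the other variables, so it can be deleted from the last term. The joint law of the remaining variables depends on $f_s$ only through its group.

For (d), the variable $V=(M,\Omega,(\mathbf Y_t,F_t)_{t\ne s})$ is a description of block $s$ in the sense of (2). ∎

Next we tilt the law of $F$ inside a window $w$. Given a pmf $\tilde\phi$ on the groups, let $\mathbb P_\lambda$ be the product law under which, for $t\in w$,

$$
G_t\sim\tilde\phi,\qquad\mathbb P_\lambda\{F_t=F_{ij}\mid G_t=i\}\propto\phi_{ij}e^{\lambda H_{ij}} .
$$

Outside $w$ the law is unchanged. Varying $\lambda$ does not affect anything the encoder sees.

**Lemma 3.** *Let $\mathcal G$ be an event determined by the groups, and let $r\ge0$ and $\beta>0$. Put*
$$\Phi=\mathbf 1_{\mathcal G}\min\{1,(Q_w-r)^+/\beta\},\qquad \mathcal E=\mathcal G\cap\{S_w\le b+r+\beta+H_{\max}\}.$$
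*Then*

$$
\frac{d}{d\lambda}\mathbb E_\lambda\Phi\le\frac{H_{\max}}\beta\sum_{s\in w}\mathbb E_\lambda[q_s\mathbf 1_{\mathcal E}].
$$

*Proof:* Let $F^s$ be obtained from $F$ by resampling $F_s$ under $\mathbb P_\lambda$, given $G_s$. Differentiating the product law gives

$$
\frac{d}{d\lambda}\mathbb E_\lambda\Phi=\frac12\sum_{s\in w}\mathbb E_\lambda\big[(\Phi(F)-\Phi(F^s))(\xi_s(F)-\xi_s(F^s))\big].
$$

If $\Phi(F)\ne\Phi(F^s)$, then $\mathcal G$ holds and one of the two sequences has $Q_w<r+\beta$. By Lemma 2(b), both sequences then lie in $\mathcal E$. By Lemma 2(c), $|\Phi(F)-\Phi(F^s)|\le(q_s(F)+q_s(F^s))/\beta$. Since $F$ and $F^s$ have the same law, the bound follows. ∎

To return to the true law we use Hölder's inequality. For any $\Phi$ with values in $[0,1]$ and any $\gamma>0$,

$$
\mathbb E_\lambda\Phi\le\big(e^{D_\gamma(\lambda)}\,\mathbb E\Phi\big)^{\gamma/(1+\gamma)},\qquad
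D_\gamma(\lambda)=\frac1\gamma\ln\mathbb E\Big(\frac{d\mathbb P_\lambda}{d\mathbb P}\Big)^{1+\gamma}. \tag{11}
$$

The Rényi divergence $D_\gamma$ is additive over blocks. A block with likelihood ratio $1+u$, where $u$ is small, contributes $\frac{1+\gamma}2\mathbb Eu^2+O(\|u\|_\infty^3)$.

**Theorem 3.** *Let $\sigma_h>0$. In Regime I, $b^*\ge(1-o(1))\Gamma(p)A/(2\Delta)$.*

*Proof:* Fix a small $\gamma>0$ and a window $w$ of length $k=\lceil\Gamma(p)A/(2\Delta^2)\rceil$. Suppose that $b=(1-5\gamma)\Delta k$ is feasible along a sequence. By Lemma 2(d), we can choose $n$ so that $\mathbb Eq_s\le(1+\gamma/2)\kappa\epsilon$ for all $s$. Put

$$
\lambda_v=\frac{1-\gamma}{\sigma_v}\sqrt{\frac{2pA}{k}},\qquad
\lambda_h=\frac{1-\gamma}{\sigma_h}\sqrt{\frac{2(1-p)A}{k}},
$$

with $\lambda_v=0$ if $p=0$. Both are $O(\Delta)$. Take $\tilde\phi_i\propto\phi_ie^{\lambda_v\mu_i}$. For $0\le\lambda\le\lambda_h$,

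$$
D_\gamma(\lambda)=\tfrac12(1+\gamma)k(\lambda_v^2\sigma_v^2+\lambda^2\sigma_h^2)+O(k\Delta^3).
$$

Since $k\Delta^3=o(A)$, and since $\mathbb P_0=\mathbb P$ when $p=0$, we eventually have

$$
D_\gamma(0)\le(1-\gamma)pA,\qquad D_\gamma(\lambda)\le(1-\gamma)A. \tag{12}
$$

Define $\Phi$ as in Lemma 3, with $\mathcal G$ the sure event, $r=(\kappa\epsilon+\gamma\Delta)k$ and $\beta=\gamma\Delta k$.

*At $\lambda=0$.* By Markov's inequality and $\Delta\ge\kappa\epsilon$,

$$
\mathbb E\Phi\le\frac{(1+\gamma/2)\kappa\epsilon}{\kappa\epsilon+\gamma\Delta}\le\frac{1+\gamma/2}{1+\gamma}.
$$

If $p=0$, this bounds $\mathbb E_0\Phi$. If $p>0$, the middle expression is at most $e^{-(p-o(1))A}$ by (9), so (11) and (12) give $\mathbb E_0\Phi\to0$. In both cases $\mathbb E_0\Phi$ stays bounded away from $1$.

*At $\lambda=\lambda_h$.* The mean of $S_w$ is

$$
k\big(\lambda_v\sigma_v^2+\lambda_h\sigma_h^2-\delta+O(\Delta^2)\big)=(1-2\gamma+o(1))\Delta k+\kappa\epsilon k .
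$$

This exceeds $b+r+\beta$ by $(\gamma+o(1))\Delta k$. The standard deviation of $S_w$ is $O(\sqrt k)=o(\Delta k)$. By Lemma 2(b), $\mathbb E_{\lambda_h}\Phi\to1$.

*In between.* By the mean value theorem, $\frac d{d\lambda}\mathbb E_\lambda\Phi\gtrsim1/\Delta$ at some $\lambda\in[0,\lambda_h]$. Lemma 3 then gives $\mathbb E_\lambda q_s\gtrsim1$ for some $s\in w$. But (11) and (12), applied to $q_s/H_{\max}$, give

$$
\mathbb E_\lambda q_s\lesssim\big(e^{(1-\gamma)A}\epsilon\big)^{\gamma/(1+\gamma)}\to0 .
$$

This is a contradiction. Since $\gamma$ was arbitrary, the theorem follows. ∎

To obtain the term $\ln A$ in (4), we combine many overlapping windows and control their overlap by a second moment.

**Theorem 4.** *Let $\sigma_h>0$. In Regime II, $\theta b^*\ge A+\ln A-O(1)$.*

*Proof:* Let $b$ be feasible and put $x=\theta b$. We may assume $x\le A+\ln A$. By enlarging $b$, we may also assume $x\ge A$. It suffices to prove

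$$
\epsilon\gtrsim xe^{-x}. \tag{13}
$$

Choose $n$ so that $\mathbb Eq_s\le2\kappa\epsilon$ for all $s$.

*Step 1: Critical windows.* Put $k_0=b/\nu\asymp x/\theta^2$ and $C=10H_{\max}$. Call a length $k$ *critical* if
$$C\sqrt{k_0}\le k\nu-b\le2C\sqrt{k_0}.$$
The number of critical lengths is of order $\sqrt{k_0}/\theta$, and each of them is $(1+o(1))k_0$. Fix a window $w$ of critical length $k$.

Let $\Lambda_i(\lambda)=\ln\mathbb E[e^{\lambda\xi_t}|G_t=i]$, and take $\tilde\phi_i=\phi_ie^{\Lambda_i(\theta)}$. This is a pmf because $\Lambda(\theta)=0$. Then

$$
\frac{d\mathbb P_\lambda}{d\mathbb P}=\exp\Big(\lambda S_w+\sum_{t\in w}\big[\Lambda_{G_t}(\theta)-\Lambda_{G_t}(\lambda)\big]\Big). \tag{14}
$$

Since $\sigma_h>0$, some group $i_0$ has nonconstant entropy. Let $\mathcal G$ be the event that

$$
\sum_{t\in w}\Lambda'_{G_t}(\theta)\le b+3C\sqrt{k_0}
\qquad\text{and}\qquad
\#\{t\in w:G_t=i_0\}\ge\tilde\phi_{i_0}k/2 .
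$$

Define $\Phi$ and $\mathcal E$ as in Lemma 3, with $r=0$ and $\beta=1/\theta$.

Under $\mathbb P_\theta$, both $\xi_t$ and $\Lambda'_{G_t}(\theta)$ have mean $\nu$ and variance at most $H_{\max}^2/4$. Also $1/\theta=o(\sqrt{k_0})$. By Chebyshev's inequality, the event $\mathcal G\cap\{S_w\ge b+1/\theta\}$ eventually has probability at least $3/4$. Lemma 2(b) gives $\mathbb E_\theta\Phi\ge3/4$.

We claim that $\mathbb E_0\Phi\to0$, uniformly in $w$. We have $\mathbb E\Phi\le\theta\,\mathbb EQ_w\lesssim x\epsilon/\theta$, and there are two cases.

- *Fixed $c$.* Here $\mathbb E\Phi\le e^{-(1-o(1))A}$. As $\gamma\downarrow0$, $D_\gamma(0)/k$ tends to the relative entropy of $\tilde\phi$ with respect to $(\phi_i)$. Since $\sigma_h>0$, the chain rule shows that this is strictly less than $\theta\nu$, the relative entropy of $\mathbb P_\theta$ per block. Moreover, $k\theta\nu\sim A$.
- *Heavy traffic.* Here $\mathbb E\Phi\le e^{-(1-1/a-o(1))A}$. Since $\tilde\phi_i/\phi_i=1+\theta(\mu_i-\mu)+O(\theta^2)$ and $k\theta^2\sim2A/\sigma^2$, we get $D_\gamma(0)=((1+\gamma)\sigma_v^2/\sigma^2+o(1))A$. The assumption on $a$ says that $\sigma_v^2/\sigma^2<1-1/a$.

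In both cases, (11) with a small fixed $\gamma$ proves the claim. Integrating Lemma 3 therefore gives

$$
1\lesssim\theta\sum_{s\in w}\mathbb E\Big[q_s\mathbf 1_{\mathcal E}\int_0^\theta\frac{d\mathbb P_\lambda}{d\mathbb P}\,d\lambda\Big]. \tag{15}
$$

*Step 2: The integrated likelihood ratio.* Put $u=\theta-\lambda$. Every $\Lambda_i$ is convex, $\Lambda_{i_0}''\gtrsim1$ on $[0,\theta]$, and $\tilde\phi_{i_0}\gtrsim1$. On $\mathcal G$, Taylor's theorem and (14) give, for a constant $c_2>0$,

$$
\frac{d\mathbb P_\lambda}{d\mathbb P}\le e^x\,e^{\lambda(S_w-b)}\exp\big(3Cu\sqrt{k_0}-c_2u^2k_0\big).
$$

Define
$$g(z)=\min\big\{e^{3\theta(z-b)/4},\ e^{\theta(z-b)/4}\big\}.$$
On $\mathcal E$, the quantity $\theta(S_w-b)$ is bounded above by a constant. Hence $e^{\lambda(S_w-b)}\lesssim g(S_w)$ for $u\le\theta/4$, and $e^{\lambda(S_w-b)}\lesssim1$ for all $u\in[0,\theta]$. Integrating over $u\le\theta/4$ and $u>\theta/4$ separately, and using $\theta^2k_0\asymp x$, we obtain for a constant $c_3>0$

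$$
\mathbf 1_{\mathcal E}\int_0^\theta\frac{d\mathbb P_\lambda}{d\mathbb P}\,d\lambda\lesssim\frac{e^x}{\sqrt{k_0}}\big(g(S_w)+e^{-c_3x}\big).
$$

Since $\epsilon e^x\le A$, the term $e^{-c_3x}$ contributes $O(\sqrt x\,Ae^{-c_3x})=o(1)$ to (15). Thus every critical window satisfies

$$
\sum_{s\in w}\mathbb E[q_s\,g(S_w)]\gtrsim\sqrt{k_0}\,e^{-x}/\theta .
$$

Sum this over all critical windows that start in $[1,k_0]$. They lie in $[1,3k_0]$. Hence there is a block $s$ for which

$$
\mathbb E[q_s\Psi]\gtrsim\frac{k_0e^{-x}}{\theta^2}\asymp\frac{xe^{-x}}{\theta^4},
\qquad\text{where }\Psi=\sum_{w\ni s}g(S_w). \tag{16}
$$

The sum defining $\Psi$ runs over windows of all lengths.

*Step 3: The second moment of $\Psi$.* Let $\varrho=\max\{e^{\Lambda(\theta/4)},e^{\Lambda(3\theta/4)}\}$. Then $\mathbb Eg(z+\xi_t)\le\varrho\,g(z)$ for every $z$, and $1-\varrho\asymp\theta^2$ by (5).

Two windows $w,w'$ containing $s$ intersect in a window $v$. Their union extends $v$ by some $i\ge0$ blocks on the left and $j\ge0$ blocks on the right. Each extension belongs to only one of the two windows. By independence,
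$$\mathbb E[g(S_w)g(S_{w'})]\le\varrho^{i+j}\,\mathbb Eg(S_v)^2 .$$
Each triple $(v,i,j)$ arises from at most four ordered pairs, and at most $k$ windows of length $k$ contain $s$.

Let $\tilde S_k$ be the random walk whose steps have the law of $\xi_t$ tilted by $e^{\theta\xi_t}$. Since $g(z)^2=e^{\theta z-x}e^{-\theta|z-b|/2}$, we get

$$
\mathbb E\Psi^2\lesssim\frac{e^{-x}}{\theta^4}\sum_{k\ge1}k\,\mathbb Ee^{-\theta|\tilde S_k-b|/2}. \tag{17}
$$

The walk $\tilde S$ has drift $\nu$. By Wald's identity, its first entrance time $\tau$ into $[z,\infty)$ has mean at most $(z^++H_{\max})/\nu$. Chernoff's bound gives $\mathbb P\{\tilde S_j\le1/\theta\}\le e^{1/2+j\Lambda(\theta/2)}$. By the strong Markov property at $\tau$ and (5),

$$
\sum_kk\,\mathbb P\{z\le\tilde S_k\le z+1/\theta\}
\le\sum_{j\ge0}(\mathbb E\tau+j)\,e^{1/2+j\Lambda(\theta/2)}
\lesssim\frac{1+\theta z^+}{\theta^4}.
$$

Apply this with $z=b+l/\theta$ for each $l\in\mathbb Z$, and sum with weights $e^{-|l|/2}$. The series in (17) is then $O(x/\theta^4)$, so

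$$
\mathbb E\Psi^2\lesssim xe^{-x}/\theta^8 .
$$

Finally, $\mathbb Eq_s^2\le H_{\max}\mathbb Eq_s\lesssim\epsilon$. By (16) and the Cauchy–Schwarz inequality,

$$
\Big(\frac{xe^{-x}}{\theta^4}\Big)^2\lesssim\epsilon\,\frac{xe^{-x}}{\theta^8},
$$

which is (13). ∎

Theorems 2–4 together establish (3) and (4).

### C. Memory Scaling with Known Joint Distribution

Revealing $F_t$ to the nodes makes every cdf its own group. This sets $\sigma_h=0$ and leaves $\theta$ unchanged. The answer is then essentially the classical finite-buffer estimate, which we include for comparison.

**Proposition 1.** *Let $\sigma_h=0$ and fix $c_0<H_{\max}$. Uniformly for $\mu<c\le c_0$ and $0<\epsilon\le\eta$,*

$$
b^*=\frac{\ln(\eta/\epsilon)+O(1)}{\theta}.
$$

*Proof:* For the upper bound, SW code each block at a rate slightly above $H_t$, and queue the codewords under the admission rule of Lemma 1. Let the rate margin tend to zero and let $\lambda\uparrow\theta$. If $\theta b$ exceeds $\ln(\eta/\epsilon)$ by a large enough constant, the rejection probability is at most $\epsilon/2$. The decoding error is $o_n(1)$.

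For the lower bound, cut time into consecutive windows, ending each one as soon as its sum leaves $(-1/\theta,\ b+1/\theta)$. By Wald's identity, their mean length is $O(\theta^{-2})$. By optional stopping of $e^{\theta S}$, each exits at the top with probability $\gtrsim e^{-\theta b}$. Lemma 2(a),(b) hold for every realization of $F$, so each such window has $\sum_{s\in w}q_s\ge1/\theta$. The renewal reward theorem and Lemma 2(d) give $\epsilon\gtrsim\theta e^{-\theta b}$. Since $\theta\asymp\eta$, the claim follows. ∎

At $\epsilon=\eta$, known statistics need memory $O(1/\eta)$, whereas any fixed $\sigma_h>0$ needs order $\ln(1/\eta)/\eta$. In Regime II, the extra memory caused by hidden statistics is $\theta^{-1}(\ln(A/\eta)+O(1))$.

### D. Numerical Evaluation

The example in [1, Section V-D] has three groups, with entropies $\{2\}$, $\{3,4\}$ and $\{4,5,6\}$. Their probabilities are $\{0.1\}$, $\{0.2,0.2\}$ and $\{0.12,0.19,0.19\}$. Thus $\mu=4.17$, $\sigma_v^2=1.1209$ and $\sigma_h^2=0.4002$, and the transition occurs at $a\approx3.80$.

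The table gives the limit of $2\delta b^*/A$ for $\epsilon=\eta^a$, evaluated from (3) and Proposition 1.

| $a$ | 1.1 | 1.5 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Joint cdf known | 0.14 | 0.51 | 0.76 | 1.01 | 1.14 |
| Marginals known | 0.85 | 1.27 | 1.43 | 1.51 | 1.52 |
| Same entropies, one group | 1.52 | 1.52 | 1.52 | 1.52 | 1.52 |

The marginals explain about 74% of the variance. Even so, at $\epsilon=\eta^2$ they save only about 6% of the memory.

## VI. Conclusions

For long blocks, with common randomness and $\sigma_h>0$, we found the minimum encoder memory in the model of [1]. We obtained the leading term as $\eta,\epsilon\to0$, and the second-order term in Regime II. Unknown statistics cost a logarithmic term in memory rather than an extra power of $1/\eta$. The marginals lower the leading term only when the outage budget leaves room to discard blocks in response to them.

Two questions remain open. We have no single-letter formula for $\kappa$, which enters (3) unless $\epsilon=o(\eta)$. We also have not determined the second-order term outside Regime II.

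## Appendix: Proof of Theorem 1

Condition on everything except the random tables. Each block then has finitely many possible inputs. Give input $v$ at block $t$ the weight $P(v|\mathbf Y_t,G_t,\Omega_t)$. At a rejected block, the dummy is the only input and has weight $1$. The weight of a sequence is the product of its weights.

Suppose that the selected sequence differs from the true one at block $s$, and compare their register trajectories. Let $u-1$ be the last time before $s$ at which the registers agree. Let $t$ be the first time in $[s,s+d]$ at which they agree, or $t=s+d$ if there is none. Put $w=[u,t]$ and $k=|w|$.

At every block of $w$, the two sequences consult different table entries. For blocks after $u$, their previous registers differ. At block $u$, either $u=s$ and the inputs differ, or $u<s$ and the resulting registers differ.

Replacing the selected inputs on $w$ by the true ones gives another sequence that produces the received messages. So the selected segment has weight at least that of the true segment, which is $2^{-n\sum_{r\in w}I_r\ell_r}$. The weights of all segments on $w$ sum to one. Hence at most $2^{n(L_w+kc')}$ segments are this heavy.

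Fix one such segment, start it from the true register $R_{u-1}$, and reveal the tables in order. The probability that it consults a different entry at every step and still produces the true messages is at most $2^{-k\lfloor nc\rfloor}$. Requiring the registers to agree at $t$ multiplies this bound by $2^{-\lfloor nb\rfloor}$.

Put $\chi=2^{1-n(c-c')}$. The union bound shows that the conditional error probability is at most

$$
2\sum_{w\ni s}2^{n(L_w-b)}\chi^{|w|}+\sum_{u\le s}2^{nL_{[u,s+d]}}\chi^{s+d-u+1}.
$$

Outside the two events in (7), this is at most $3\sum_{k\ge1}k\chi^k=o_n(1)$, uniformly in $s$. ∎
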